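\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\cF{\mathcal F}
\def\cD{\mathcal D}
\def\cE{\mathcal E}
\def\eps{\varepsilon}

\begin{document}

\title{Optimal social distancing during a long and uncertain wait for a vaccine: an entropy law for costs convex in the log contact rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control by social distancing of an infection structured by time since infection, when the vaccine date is random and news about it arrives over time. The infectivity profile is any continuous one with bounded support. Distancing can bring the reproduction number below one, and its cost is smooth and convex in the logarithm of the contact rate. Under the low attack rate hypothesis, for a date with a hazard rate and finite entropy, we find the optimal cost up to an error that vanishes as the wait grows. If the vaccination period has fixed length, optimal incidence is asymptotically proportional to the current hazard of arrival. The uncertainty then costs an explicit multiple $p$ of the Shannon entropy of the date, and a forecast is worth $p$ times its mutual information with the date. With an explicit correction, the expansion holds in the nonlinear SIRS model with slow waning, provided the expected remaining wait stays below an explicit threshold. For permanent immunity this threshold is sharp. Finally, under low attack rates and with no prior on the date, a Kraft inequality describes which slowly varying regret bounds can be attained.
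\end{abstract}

\section{Introduction}
During the first year of COVID-19, governments had to decide how much infection to tolerate without knowing when a vaccine would come. Many aimed at a reproduction number near one. That aim leaves the main choice open, because it is compatible with any level of incidence.

D'Onofrio, Iannelli, Manfredi and Marinoschi \cite{DIMM} formulated the control problem for an infection structured by time since infection, with a period of distancing followed by a period of vaccination. They proved that an optimal control exists and derived necessary conditions. Their analysis rests on two hypotheses. The first is that the vaccine date is known, which they regard only as a first step. The second is the low attack rate (LAR) hypothesis, that infection does not deplete the susceptibles. They also put LAR forward as a policy prescription, but their model cannot test this, since LAR is built into it.

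Random vaccine dates have been studied mainly in compartmental models. An exponential date is the usual choice \cite{AAL,FF,GMS}. Federico and Ferrari \cite{FF} point to an arrival rate driven by technological progress as more realistic and much harder. Magirou \cite{Mag} formulates the planner's problem for general arrival laws, and Schnyder et al.\ \cite{Sch} compute its game version numerically. The picture of strong initial suppression followed by a long plateau appears in Assenza et al.\ \cite{Ass}. The competition between suppression and herd immunity has been explored numerically in time since infection models \cite{PA}. To our knowledge, no formula is available for the optimal incidence or the optimal cost under a general arrival law and flow of news, even for SIR.

Here we obtain such formulas, in the limit of a long wait, and we determine when LAR is justified. Throughout, the infectivity profile is continuous with bounded support, suppression is feasible, and the distancing cost is smooth and convex in the log contact rate. Let $A$ be the cost of a case. Let $p$ be the mean generation time multiplied by the marginal cost of distancing at reproduction number one. The results are as follows.
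\begin{itemize}
\item[(i)] Under LAR, with a vaccination period of fixed length and a date of finite entropy, the optimal incidence, averaged over a generation, is asymptotically
\[
\frac pA\times(\hbox{current hazard rate of vaccine arrival}).
\]
This holds for any flow of news under which a hazard rate exists. The optimal cost is found up to $o(1)$. It contains $p$ times the entropy of the date, so a forecast is worth $p$ times a mutual information (Theorem \ref{main}, Corollary \ref{info}). Slow prescribed rollouts are covered too, if the marginal cost vanishes at the normal contact rate.
\item[(ii)] In the nonlinear model with slow waning, the expansion holds with $A$ reduced by the value of the immunity that a case confers. This requires the expected remaining wait to stay below an explicit threshold, and then LAR follows from optimality. For permanent immunity we find the leading-order cost for all parameters, and LAR fails as soon as the threshold can be exceeded (Theorem \ref{sharp}).
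\item[(iii)] Under LAR and with no prior on the date $T$, a slowly varying regret bound $\rho(T)+O(1)$ can be attained if and only if $\int e^{-\rho/p}\,dT<\infty$ (Theorem \ref{kraft}).
\end{itemize}

Two ideas are borrowed. The use of Jensen's inequality on the logarithm of an age-structured solution follows Clairambault, Gaubert and Perthame \cite{CGP}. The link between exponential growth and the value of information is due to Kelly \cite{Kelly}; see also \cite{BC,CT}. In our setting, every distancing policy amounts to a bet on the vaccine date.

Sections \ref{model} and \ref{ocp} present the model and the control problem. Section \ref{balance} contains the basic identity and three lemmas. Sections \ref{entropy}--\ref{noprior} prove the three theorems. A worked example and concluding remarks follow.

\section{The epidemiological model}\label{model}
Let $g$ be the generation time density, proportional to the product $\beta_0\Gamma$ of infectiousness and survival to removal in \cite{DIMM}. Let $\mu$ be its mean. We scale the contact rate $c(t)\in[c_-,c_0]$ so that it equals the reproduction number in a fully susceptible population. Integration along characteristics gives the following equation for the incidence $U$:
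\begin{equation}\label{state}
U(t)=R(t)Z(t),\qquad R=c\,\sigma w,\qquad Z(t)=(g*U)(t)=\int_0^{x_+}g(x)U(t-x)\,dx .
\end{equation}
The susceptible fraction is $\sigma w$. The factor $\sigma(t)\in(0,1]$ is the effect of a prescribed vaccination schedule. The effect of infection is
\begin{equation}\label{w}
w(t)=1-\eps\int_0^tP(t-x)U(x)\,dx,\qquad \eps=1/N .
\end{equation}
Here $N$ is the population size, not counting the initial cases, and $P(x)$ is the probability of being infected or immune at time $x$ after infection. If immunity wanes at rate $\delta\ge0$ after removal, $P$ is nonincreasing and
\begin{equation}\label{P}
e^{-\delta x}\le P(x)\le\min\{1,e^{-\delta(x-x_+)}\}.
\end{equation}
The LAR model is the case $\eps=0$. We write $C(t)=\int_0^tU$ and assume
\begin{itemize}
\item[(H1)] $g$ is a continuous probability density on $[0,x_+]$, with $x_+<\infty$, and $0<c_-<1<c_0$. The history of $U$ on $[-x_+,0)$ is given, bounded and bounded away from zero.
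\end{itemize}
The exponential history left by the uncontrolled Period 0 of \cite{DIMM} satisfies (H1).

The standard theory of Volterra equations gives a unique solution. Since $w'\ge-\eps c_0Zw$, we have $w>0$. Also $Z$ is continuous and cannot have a first zero, so $\log U$ is locally bounded. Comparison with constant controls and Gronwall's lemma give the following fact.
\begin{itemize}
\item[(F)] Let $\sigma=1$ on a fixed interval $[0,L]$. Uniformly in $c$ and for small $\eps$, the incidence on $[0,L]$ is bounded and bounded away from zero. It differs from the LAR incidence under the same control by a factor $1+O(\eps)$.
\end{itemize}

\subsection{Multi-period epidemics with a random switch time}
Vaccine development is slow compared with the generation time. We therefore use a large parameter $n$ and the slow time $r=t/n$. The planner's information is a filtration $(\cF_r)$ satisfying the usual conditions. Period 1 ends at
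\[
T=n\tau,\qquad \tau>0\ \hbox{a stopping time},\qquad \E\tau<\infty .
\]
We treat two settings together.
\begin{itemize}
\item[(L)] \emph{The LAR model.} Here $\eps=0$ and $\sigma(t)=\sigma_{t/n}$. The process $\sigma_r\in(0,1]$ is adapted, right-continuous, nonincreasing, and equal to $1$ on a fixed interval $[0,r_0]$ with $r_0>0$. The main case is $\sigma\equiv1$.
\item[(N)] \emph{The nonlinear SIRS model.} Here $\sigma\equiv1$, $\eps=\nu/n$ and $\delta=d/n$, with $\nu>0$ and $d\ge0$. The field $\cF_0$ is trivial.
\end{itemize}
In (N), infecting the whole population and distancing throughout the wait have costs of the same order. In (L) we put $\nu=d=0$.

\section{The optimal control problem}\label{ocp}
A \emph{policy} is a process $c(t)\in[c_-,c_0]$, progressively measurable for $(\cF_{t/n})$. We seek
\begin{equation}\label{cost}
V_n=\inf_c\E J,\qquad J=\int_0^T\big(AU+Q(c)\big)\,dt+W,
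\end{equation}
where $A>0$. The term $W$ is the cost of Period 2, a measurable function of the state at $T$. We only require that, for a fixed constant $K_W$,
\begin{equation}\label{W}
0\le W\le K_W\int_{T-x_+}^TU\,dt .
\end{equation}
The optimal cost of distancing and vaccination in Period 2 of \cite{DIMM} satisfies \eqref{W} when that period has fixed length: compare it with the cost of doing nothing. On the distancing cost we assume
\begin{itemize}
\item[(H2)] $Q\in C^2([c_-,c_0])$, $Q(c_0)=0$, $Q'<0$ on $[c_-,c_0)$, and $q(u)=Q(e^u)$ is convex. If $\sigma\not\equiv1$, then also $Q'(c_0)=0$.
\end{itemize}
For $\sigma\equiv1$ this covers $\log(c_0/c)$ and the whole family $c^{-\rho}-c_0^{-\rho}$ of \cite{DIMM}. It covers their other family $(c_0-c)^\rho$ when $\rho\ge2$ and $c_-\ge c_0/\rho$.

Extend $Q$ by zero beyond $c_0$, which keeps $q$ convex. Using the right derivative of $q$, define
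\[
H(\sigma)=Q(1/\sigma),\qquad \beta(\sigma)=-q'(-\log\sigma).
\]
These are the cost and the marginal cost of holding $R=1$ at susceptible fraction $\sigma$. Both are nondecreasing and vanish for $\sigma\le1/c_0$. We set them to zero for $\sigma\le0$ as well. The constants in our results are
\begin{equation}\label{constants}
\lambda=Q(1),\quad b=-Q'(1),\quad p=\mu b,\quad \chi=\sup_{y>0}\frac{\lambda-H(1-y)}{y}\in[b,\infty).
\end{equation}

We shall see that the price of lowering $\log U$ by one unit at slow time $r$ is
\[
\pi_r=\mu\beta(\sigma_r)\mathbf 1_{\{r<\tau\}} .
\]
It decreases from $p$ to $0$. Theorem \ref{main} assumes that it has an expected rate of decrease:
\begin{itemize}
\item[(H3)] There is a progressive process $\alpha\ge0$, zero after $\tau$, such that $\pi_r+\int_0^r\alpha$ is a martingale and $\E\int_0^\tau\alpha\log^+\!\alpha\,dr<\infty$.
\end{itemize}
For $\sigma\equiv1$ this says that $\tau$ has a hazard rate $h_r$ with finite entropy, and $\alpha_r=p\,h_r$ before $\tau$. No regularity of $h$ is required. By the defining property of compensators \cite[Theorem I.3.17]{JS}, every predictable $X\ge0$ satisfies
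\begin{equation}\label{comp}
\E\int_{(0,\tau]}X_r\,|d\pi_r|=\E\int_0^\tau X_r\alpha_r\,dr .
\end{equation}

Finally, take right-continuous versions of
\[
m_r=\E[(\tau-r)_+\,|\,\cF_r],\qquad m^d_r=\E\Big[\int_0^{(\tau-r)_+}e^{-dx}\,dx\,\Big|\,\cF_r\Big],
\]
and put
\[
a_r=A-\nu b\,m_r^d .
\]
Thus $m_r$ is the expected remaining wait, and $a_r$ is the cost of a case net of the value of its immunity. In (L), $a\equiv A$. By \eqref{P} and conditioning on $\cF_{x/n}$, every progressive $X\ge0$ satisfies
\begin{equation}\label{cond}
\eps\,\E\int_0^TX(x)\int_x^TP(t-x)\,dt\,dx=\vartheta\,\nu\,\E\int_0^TX(x)\,m^d_{x/n}\,dx
\end{equation}
for some $\vartheta\in[1,e^{dx_+/n}]$. With $P$ replaced by $1$, the same holds with $m$ in place of $m^d$ and $\vartheta=1$.

\section{A balance identity and the initial phase}\label{balance}
Below, $K$ denotes constants that may change from line to line. Let $\bar g(x)=\mu^{-1}\int_x^{x_+}g$, which is a probability density, and set
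\[
\bar U=\bar g*U,\qquad \Psi=\bar g*\log U,\qquad D=\log Z-g*\log U .
\]
So $\bar U$ is the incidence averaged over the last generation. Jensen's inequality gives $D\ge0$ and $\Psi\le\log\bar U$. Since $\mu\bar g(0)=1$ and $\mu\bar g'=-g$,
\begin{equation}\label{deriv}
\mu\bar U'=U-Z,\qquad \mu\Psi'=\log U-g*\log U=\log R+D .
\end{equation}
The convex function $q$ lies above its tangents, that is,
\begin{equation}\label{tangent}
\Theta(c,\sigma):=Q(c)-H(\sigma)+\beta(\sigma)\log(c\sigma)\ge0\qquad(c\ge c_-,\ 0<\sigma\le1).
\end{equation}
Put $\cD=\Theta(c,\sigma)+\beta(\sigma)D$. By (H2), $\Theta(c,\sigma)\le K\log^2(c\sigma)$ in both settings. Hence, for $c\ge c_-$,
\begin{equation}\label{Dbound}
0\le\cD\le K\big(D+\log^2R+\log^2w\big).
\end{equation}
From \eqref{deriv} we get $Q(c)=H(\sigma)-\mu\beta(\sigma)\Psi'+b\log w+\cD$, because either $\sigma\equiv1$ or $w\equiv1$. Integration by parts gives the pathwise identity
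\begin{equation}\label{id}
\begin{split}
J={}&\int_0^TH(\sigma)\,dt+p\Psi(0)-\int_{(0,\tau]}\Psi(nr)\,|d\pi_r|\\
&+\int_0^T\big(AU+b\log w+\cD\big)\,dt+W .
\end{split}
\end{equation}

We shall construct policies by prescribing $U$ and setting $c=U/(\sigma wZ)$. To start such a construction, the recent incidence must be nearly constant. Call $U$ \emph{$\eta$-flat at $t_1$ with level $u>0$} if
\[
\int_{t_1-x_+}^{t_1}\big(|U/u-1|+|\log(U/u)|\big)\,dt\le\eta .
\]

\begin{lemma}\label{flat}
There are $K,\eta_0>0$, depending only on $g$, such that the following hold for $\eta\le\eta_0$.
\begin{itemize}
\item[(i)] If $t_1\ge2x_+$ and $\int_{t_1-2x_+}^{t_1+2x_+}D\,dt\le\eta^2$, then $U$ is $K\eta$-flat at $t_1$.
\item[(ii)] Let $U$ be $\eta$-flat at $t_1$ with level $u$. Continue it so that $|\log(U(t_1)/u)|\le\eta$ and $\log U$ is $\eta$-Lipschitz on $[t_1,\infty)$. Then, with $R=U/Z$ and for all $t\ge t_1$,
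\[
|\log R(t)|+|\Psi(t)-\log U(t)|\le K\eta,
\]
\[
\int_{t_1}^t(D+\log^2R)\le K\eta+K\int_{t_1}^t(U'/U)^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $\varphi(z)=z-1-\log z$. Then
\[
D(t)=\int_0^{x_+}g(x)\,\varphi\Big(\frac{U(t-x)}{Z(t)}\Big)dx,\qquad |z-1|+|\log z|\le K\big(\varphi(z)+\sqrt{\varphi(z)}\big).
\]

(i) Choose an interval $[x_0,x_0+4\zeta]$ on which $g$ has a positive lower bound, with $x_+/\zeta$ an integer. Cut $[t_1-2x_+,t_1+2x_+]$ into intervals of length $\zeta$. In the $j$th one pick $t^j$ with $D(t^j)\le\eta^2/\zeta$, and let $I_j=t^j-[x_0,x_0+4\zeta]$. The Cauchy--Schwarz inequality gives
\[
\int_{I_j}\big(|U/Z(t^j)-1|+|\log(U/Z(t^j))|\big)\,dt\le K\eta .
\]
Consecutive intervals $I_j$ overlap in length at least $2\zeta$, so $|\log(Z(t^{j+1})/Z(t^j))|\le K\eta$. Their number is fixed and they cover $[t_1-x_+,t_1]$. We may therefore take $u=Z(t^1)$.

(ii) For $t\le t_1+x_+$, the quantities $Z/u-1$, $g*\log(U/u)$, $\bar g*\log(U/u)$ and $\log(U/u)$ are all $O(\eta)$, because $g$ and $\bar g$ are bounded. So $D$, $\log R$ and $\Psi-\log U$ are $O(\eta)$ there. For later $t$, let $\omega(t)\le x_+\eta$ be the oscillation of $\log U$ on $[t-x_+,t]$. Then $|\log R|\le\omega$, $|\Psi-\log U|\le\omega$ and $D\le K\omega^2$. To finish, integrate $\omega(t)^2\le x_+\int_{t-x_+}^t(U'/U)^2$.
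\end{proof}

The cost of the initial suppression is measured by a deterministic problem with $\sigma=w=1$. For $a>0$ let
\[
B_L(a)=p\Psi(0)+\inf_c\int_0^L(aU+\cD)\,dt,\qquad B(a)=\lim_{L\to\infty}B_L(a).
\]
The limit exists because $B_L$ is nondecreasing in $L$. It does not depend on $\tau$, on the filtration or on $W$.

\begin{lemma}\label{layer}
$B(a)$ is finite. For every small $\eta>0$ there is a deterministic control on some interval $[0,t_1]$ for which $U$ is $\eta$-flat at $t_1$ with a level $u\le\eta^2$, and
\[
p\Psi(0)+\int_0^{t_1}(aU+\cD)\,dt\le B(a)+\eta .
\]
\end{lemma}
\begin{proof}
Take $c\equiv1$. By \eqref{deriv}, $\bar U$ is constant and
\[
\int_0^tD=\mu\big(\Psi(t)-\Psi(0)\big)\le\mu\big(\log\bar U(0)-\Psi(0)\big).
\]
Lemma \ref{flat}(i) then gives an $\eta$-flat time $t_1$, with some level $u$. Continue with $U=u(1+\eta(t-t_1)/2)^{-2}$. By Lemma \ref{flat}(ii), $c=R$ is admissible for small $\eta$, and $\int_0^\infty(aU+\cD)<\infty$ by \eqref{Dbound}. Hence $B(a)<\infty$.

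Now let $L$ be large and take a control within $\eta$ of the infimum in $B_L(a)$. Some subinterval of $[0,L]$ of length $4x_+$ carries $\int(aU+bD)\le K/L$. At its midpoint $t_1$, the incidence is $KL^{-1/2}$-flat by Lemma \ref{flat}(i), and the level is at most $K/L$.
\end{proof}

The last lemma controls the nonlinear model when the attack rate is not small.

\begin{lemma}\label{crude}
In setting (N) there is a number $M=\log n+O(1)$ such that every policy satisfies $\log\bar U\le M$ and
\[
\int_{t'}^TQ(c)\,dt\ge\int_{t'}^TH(1-\eps C)\,dt-p\big(M-\Psi(t')\big)\qquad(0\le t'\le T).
\]
\end{lemma}
\begin{proof}
From $w>0$ and \eqref{P} we get $\int_{t-x_+}^tU\le Kn$, which gives $M$. Next, $w\ge1-\eps C$ and $\log R\le\mu\Psi'$. So \eqref{tangent}, used at $1-\eps C$, yields
\[
Q(c)\ge H(1-\eps C)-\mu\beta(1-\eps C)\Psi' .
\]
This is trivially true when $\eps C\ge1$. The coefficient $\mu\beta(1-\eps C(t))$ is nonincreasing and lies in $[0,p]$. By the second mean value theorem, its integral against $\Psi'$ over $[t',T]$ is at most $p(M-\Psi(t'))$.
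\end{proof}

\section{The entropy law}\label{entropy}
In setting (N) we need the expected remaining wait to stay below a threshold: for some $\kappa>0$, almost surely,
\begin{equation}\label{S}
\nu\chi\,m_r\le A-2\kappa\qquad\hbox{for all }r\ge0 .
\end{equation}
In setting (L) this holds automatically. It implies $2\kappa\le a_r\le A$.

\begin{theorem}\label{main}
Let (H1)--(H3) and \eqref{S} hold, in setting (L) or (N). Then, as $n\to\infty$,
\begin{equation}\label{law}
V_n=n\,\E\int_0^\tau H(\sigma_r)\,dr+p\log n+\cE+B(a_0)+o(1),
\end{equation}
where
\[
\cE=\E\int_0^\tau\alpha_r\Big(1-\log\frac{\alpha_r}{a_r}\Big)dr .
\]
Any policies with $\E J\le V_n+o(1)$ satisfy $\E C(T)=O(1)$ and
\begin{equation}\label{rule}
n\,\bar U(nr)\longrightarrow\frac{\alpha_r}{a_r}\qquad\hbox{in $dr\otimes\PP$ measure on }\{r<\tau\}.
\end{equation}
In particular, in setting (N) their expected attack rate $\eps\,\E C(T)$ is $O(1/n)$.
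\end{theorem}

\begin{proof}
Write $G_n$ for the first term of \eqref{law}. The integrand of $\cE$ is integrable, by (H3) and $\E\tau<\infty$.

\emph{Step 1: upper bound.} Call a positive adapted process $k$ \emph{regular} if $|\log k_0|$, the Lipschitz constant of $\log k$ and $\sup_re^rk_r$ have deterministic bounds. We first show that
\begin{equation}\label{approx}
\inf_{k\ \rm regular}\E\int_0^\tau(a_rk_r-\alpha_r\log k_r)\,dr\le\cE .
\end{equation}
Take for $\log k$ the truncation of $\log(\alpha/a)$ to $[-j,j]$. As $j\to\infty$, the integrand decreases to that of $\cE$. For fixed $j$, replace $\log k_r$ by its average over $[r-\zeta,r]$, with $\log k=0$ at negative times. This average is adapted, bounded and Lipschitz. It converges almost everywhere as $\zeta\to0$, so the expectation converges too. Finally subtract $(r-r_*)_+$ from $\log k$, which makes $k$ regular. By \eqref{comp}, this raises the expectation by at most $p\,\E(\tau-r_*)_+$, which is small for large $r_*$. This proves \eqref{approx}.

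Fix a regular $k$ and a small $\eta$. On $[0,t_1]$ use the control of Lemma \ref{layer} with $a=a_0$. Afterwards prescribe
\begin{equation}\label{target}
U(t)=\frac{u}{(1+\eta(t-t_1))^2}+\frac{k_{t/n}}{n},\qquad c=\frac{U}{\sigma wZ}.
\end{equation}
The total incidence has a deterministic bound, so $w=1-O(1/n)$ at all times. For large $n$, fact (F) shows that Lemma \ref{flat}(ii) applies with $3\eta$. Hence $|\log R|\le K\eta$ after $t_1$. Here and in the rest of this step, $K$ does not depend on $\eta$ or $k$.

If $\sigma\equiv1$, it follows that $c\in[c_-,c_0]$. Otherwise $c\ge c_-$, but $c$ may exceed $c_0$, and we then use $\min\{c,c_0\}$. This leaves $Q(c)$ unchanged and lowers $U$, because the model is linear in setting (L). In both cases it suffices to estimate the cost of \eqref{target}, with $W$ replaced by its upper bound in \eqref{W}.

We go through the terms of \eqref{id}. For large $n$ we have $\Psi(nr)\ge\log(k_r/n)-K\eta$ for all $r$. This follows from Lemma \ref{flat}(ii) if $nr\ge t_1$, and from (F) otherwise. So \eqref{comp} gives
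\[
-\E\int_{(0,\tau]}\Psi(nr)\,|d\pi_r|\le p\log n-\E\int_0^\tau\alpha\log k\,dr+K\eta .
\]
Next use $\log w\le w-1$, then \eqref{cond}, the right-continuity of $a$ and $u\le\eta^2$:
\begin{align*}
\E\int_0^T(AU+b\log w)\,dt&\le\E\int_0^Ta_{t/n}U\,dt\\
&\le\int_0^{t_1}a_0U\,dt+A\eta+\E\int_0^\tau ak\,dr+o(1).
\end{align*}
On $\{T>t_1\}$ we have $\int_{t_1}^T(U'/U)^2\le8\eta+O(\tau/n)$. Thus Lemma \ref{flat}(ii) and \eqref{Dbound} give
\[
\E\int_0^T\cD\,dt\le\int_0^{t_1}\cD\,dt+K\eta+o(1).
\]
Finally, $\int_{T-x_+}^TU$ is bounded and tends to zero, so the contribution of $W$ vanishes. Adding these bounds and using (F) and Lemma \ref{layer}, we get
\[
\limsup_n\,(V_n-G_n-p\log n)\le B(a_0)+\E\int_0^\tau(ak-\alpha\log k)\,dr+K\eta .
\]
With \eqref{approx}, this proves the upper bound in \eqref{law}.

\emph{Step 2: removal of large outbreaks.} From now on take policies with $\E J\le V_n+o(1)$. In particular $\E C(T)<\infty$. We claim that there are stopping times $S\le T$ with $\PP(S<T)\log n\to0$, and numbers $\theta_n\to1$, such that
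\begin{equation}\label{reduced}
\begin{split}
\E J-G_n\ge{}&p\Psi(0)+\E\int_0^S(\theta_na_{t/n}U+\cD)\,dt\\
&-\E\int_0^{S/n}\alpha_r\log\bar U(nr)\,dr-o(1).
\end{split}
\end{equation}
In setting (L) take $S=T$, and use \eqref{id}, $\Psi\le\log\bar U$ and \eqref{comp}. We may apply \eqref{comp} to $\log\bar U$ because its positive part is integrable: $\mu\bar U\le C(T)+K$ on $[0,T]$.

In setting (N), let $S_1$ and $S_2$ be the times at which $C$ reaches $n^{1/3}$ and $n^{2/3}$, and let $S=S_1\wedge T$. Put $\gamma_n=(1-\max\{1,\nu\}n^{-1/3})^{-1}$ and
\[
\ell(t)=\gamma_n\eps\Big(b\int_0^{t\wedge S_1}P(t-x)U(x)\,dx+\chi\,\big(C(t)-n^{1/3}\big)_+\Big).
\]
Before $S_2$ we have $-b\log w\le\gamma_nb(1-w)\le\ell$, since $b\le\chi$. After $S_2$ we have $\lambda-H(1-\eps C)\le\chi\eps C\le\ell$.

Use $Q(c)=\lambda-p\Psi'+b\log w+\cD$ on $[0,S_2\wedge T]$, and Lemma \ref{crude} on $[S_2,T]$ if $S_2<T$. The two terms in $\Psi(S_2)$ cancel, and we obtain
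\begin{equation}\label{path}
\begin{split}
J-\lambda T\ge{}&p\Psi(0)+AC(T)-\int_0^T\ell\,dt+\int_0^S\cD\,dt\\
&-p\log\bar U(T)\mathbf 1_{\{T\le S_1\}}-pM\mathbf 1_{\{S<T\}} .
\end{split}
\end{equation}
By \eqref{cond} and \eqref{S}, for large $n$ and some $\theta_n\to1$,
\begin{equation}\label{net}
\E\Big[AC(T)-\int_0^T\ell\,dt\Big]\ge\theta_n\E\int_0^Sa_{t/n}U\,dt+\kappa\,\E\int_S^TU\,dt .
\end{equation}
In particular $\E J-G_n\ge\kappa\,\E C(T)-K\log n$. Step 1 now gives $\E C(T)\le K\log n$, so $\PP(S<T)\le Kn^{-1/3}\log n$. The last term of \eqref{path} therefore has expectation $o(1)$. Applying \eqref{comp} to the predictable process $\log\bar U(nr)\mathbf 1_{\{nr\le S_1\}}$, we obtain \eqref{reduced} from \eqref{path} and \eqref{net}.

\emph{Step 3: lower bound.} Fix $L$ and let $L'=L+x_+$. Integrals whose upper limit is below the lower limit are taken to be zero. Since $\PP(S>L)\to1$, fact (F) and the right-continuity of $a$ give
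\begin{equation}\label{first}
p\Psi(0)+\E\int_0^{L\wedge S}(\theta_na_{t/n}U+\cD)\,dt\ge B_L(a_0)-o(1).
\end{equation}
The definition of $m^d$ gives $\E[a_{r+x}\,|\,\cF_r]\le a_r+\nu bx$ for $x\ge0$. Hence, by Fubini's theorem,
\[
\E\int_{L'}^Sa_{t/n}\bar U\,dt\le\E\int_L^S\Big(a_{t/n}+\frac{\nu bx_+}{n}\Big)U\,dt .
\]
So, after a change of $\theta_n$ that keeps $\theta_n\to1$, we may replace $U$ on $[L,S]$ by $\bar U$ on $[L',S]$ in \eqref{reduced}.

Put $z_r=n\bar U(nr)$. The inequality $x-1-\log x\ge(\sqrt x-1)^2$ gives
\begin{equation}\label{young}
\theta_naz-\alpha\log\frac zn\ge\alpha\log n+\alpha\Big(1-\log\frac{\alpha}{\theta_na}\Big)+\big(\sqrt{\theta_naz}-\sqrt\alpha\big)^2 .
\end{equation}
We integrate this over $L'/n<r<S/n$.

The omitted part of $\{r<\tau\}$ has $dr\otimes\PP$ measure $o(1)$, and the integral of $\alpha$ over it is $o(1/\log n)$. Indeed, $\E\int_{S/n}^\tau\alpha\le p\,\PP(S<T)$ by \eqref{comp}. On $[0,L'/n]$ we use (H3) and the inequality $\alpha\log n\le\sqrt n\log n+2\alpha\log^+\!\alpha$. Also $\log\bar U$ is bounded on $[0,L']$, so that interval contributes $o(1)$ to the last integral in \eqref{reduced}.

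Since $\E\int_0^\tau\alpha=p$, the estimates \eqref{reduced}, \eqref{first} and \eqref{young} give
\[
\E J\ge G_n+p\log n+\cE+B_L(a_0)+\E\int_{L'/n}^{S/n}\big(\sqrt{\theta_naz}-\sqrt\alpha\big)^2dr-o(1).
\]
Letting $n\to\infty$ and then $L\to\infty$ proves \eqref{law}. It also shows that, for each $r_1>0$, the expected integral of the square over $[r_1,S/n]$ tends to zero. This gives \eqref{rule}.

Finally, \eqref{law} also holds for the value $V_n'$ of the problem with $A-\kappa$ in place of $A$ and the same $W$. Hence $\kappa\,\E C(T)\le\E J-V_n'=O(1)$.
\end{proof}

For $\sigma\equiv1$ in the LAR model, \eqref{rule} is the hazard rule stated in the Introduction. The term $\cE$ then becomes an entropy.

\begin{corollary}\label{info}
Assume (H1) and (H2) in setting (L) with $\sigma\equiv1$. Let $\tau$ have a density $f$ with finite entropy ${\rm Ent}(\tau)=-\int f\log f$. If the planner observes only the arrival itself, then
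\[
V_n=\lambda\,\E T+p\,{\rm Ent}(T)+p\log(A/p)+B(A)+o(1).
\]
If the planner also receives, at time $0$, a signal $\xi$ with finite mutual information $I(\xi;\tau)$, the optimal cost falls by $p\,I(\xi;\tau)+o(1)$.
\end{corollary}
\begin{proof}
Let $\bar F(r)=\PP(\tau>r)$. The hazard rate is $h=f/\bar F$. Since $\bar F(\tau)$ is uniform on $(0,1)$, we have $\E\log\bar F(\tau)=-1$. So (H3) holds, and \eqref{comp} gives
\[
\cE=p\,\E\big[1-\log(p\,h(\tau)/A)\big]=p\,{\rm Ent}(\tau)+p\log(A/p).
\]
Now use ${\rm Ent}(T)={\rm Ent}(\tau)+\log n$. With the signal, the same computation applies to the conditional density of $\tau$ given $\xi$. Its mean entropy is ${\rm Ent}(\tau)-I(\xi;\tau)$.
\end{proof}

A slow rollout behaves differently, because it gives its own advance notice. Let $Q'(c_0)=0$, and let vaccination start at an integrable stopping time $\tau_1\ge r_0$. Suppose $\sigma$ then follows a fixed nonincreasing Lipschitz profile, which is below $1/c_0$ at $\tau=\tau_1+{\rm const}$. Then $\pi$ is Lipschitz and $\alpha=-\pi'$. By \eqref{rule}, optimal incidence is $o(1/n)$ before the campaign, and during it is proportional to the rate at which the price falls. The term $\cE$ does not depend on the law of $\tau_1$ or on the filtration. So in this case forecasts have no value in the limit.

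\section{Optimality of low attack rates}\label{lar}
In the original units, \eqref{S} asks that the expected remaining wait stay below $AN/\chi$. For permanent immunity this threshold cannot be improved. The next theorem needs neither (H3) nor \eqref{S}.

\begin{theorem}\label{sharp}
Let (H1) and (H2) hold, in setting (N) with $d=0$. Then
\[
\lim_{n\to\infty}\frac{V_n}{n}=v:=\inf_y\ \E\Big[\frac A\nu\,y_\tau+\int_0^\tau H(1-y_r)\,dr\Big],
\]
where $y$ ranges over adapted, right-continuous, nondecreasing processes in $[0,1]$. Moreover, $v=\lambda\,\E\tau$ if and only if $\nu\chi m_r\le A$ almost surely for every $r$. If this fails, any policies with $\E J\le V_n+o(n)$ have $\liminf_n\eps\,\E C(T)>0$.
\end{theorem}
\begin{proof}
Here $w=1-\eps C$. Lemma \ref{crude} with $t'=0$ gives
\begin{equation}\label{lead}
J\ge AC(T)+\int_0^TH(1-\eps C)\,dt-K\log n .
\end{equation}
Taking $y_r=\eps C(nr)$ shows that $\liminf V_n/n\ge v$.

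For the converse, we may restrict $y$ to step processes with $y_0=0$, with jumps $\Delta_j$ at finitely many fixed times $r_j>0$, and with $y\le\bar y<1-1/c_0$. To see this, truncate $y$ at $\bar y$ and freeze it between the points of a grid. This does not increase $y_\tau$. As the grid exhausts $(0,\infty)$ and $\bar y\uparrow1-1/c_0$, the values of $H(1-y_r)$ are recovered for almost every $r$.

Given such a $y$, follow the control of Lemma \ref{layer} up to $t_1$. Then prescribe
\[
U(t)=\max\Big\{\frac{u}{(1+\eta(t-t_1))^2},\ \max_j\frac{\eta\Delta_j}{2\eps}\,e^{-\eta|t-nr_j-\sqrt n|}\Big\}.
\]
For large $n$, the $j$th wave exceeds the first term only inside the window $[nr_j,nr_j+2\sqrt n]$. So $U$ is adapted, and that window contains $\Delta_j/\eps+O(1)$ cases. It follows that $w=1-y_{t/n}+O(1/n)$ outside the windows, that $w\ge1-\bar y-O(1/n)$ everywhere, and that $\eps C(T)\le y_\tau+O(1/n)$.

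By Lemma \ref{flat}(ii), $c=e^{O(\eta)}/w$, which is admissible for small $\eta$. After $t_1$ and outside the windows, $Q(c)\le H(1-y_{t/n})+K\eta+o(1)$. Also $W/n$ is bounded and tends to zero almost surely. Letting $n\to\infty$ and then $\eta\to0$ gives $\limsup V_n/n\le v$.

The choice $y\equiv0$ gives $v\le\lambda\,\E\tau$. If $\nu\chi m\le A$, every step process satisfies
\[
\E\int_0^\tau\big(\lambda-H(1-y_r)\big)\,dr\le\chi\,\E\sum_j\Delta_jm_{r_j}\le\frac A\nu\,\E y_\tau ,
\]
because $m_r=0$ on $\{r\ge\tau\}$. So $v=\lambda\,\E\tau$. Otherwise there are $r_1$ and $y_1\in(0,1]$ such that the event
\[
\big\{\nu m_{r_1}\big(\lambda-H(1-y_1)\big)>Ay_1\big\}
\]
has positive probability. A single jump of size $y_1$ at time $r_1$ on this event gives $v<\lambda\,\E\tau$.

In this last case, suppose that $\eps\,\E C(T)\to0$ along a subsequence. Then \eqref{lead} gives $\liminf\E J/n\ge\lambda\,\E\tau>v$ along it, a contradiction.
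\end{proof}

\section{Control without a prior on the vaccine date}\label{noprior}
Return to the LAR model with $\sigma\equiv1$. A planner who has no prior chooses one control $c$ on $[0,\infty)$. Let $J(T,c)$ be its cost if the vaccine arrives at $T$. The \emph{regret} with respect to a planner who knew the date is
\[
{\rm Reg}(T,c)=J(T,c)-V(T),\qquad V(T)=\inf_cJ(T,c).
\]

\begin{theorem}\label{kraft}
Let (H1) and (H2) hold, with $\sigma=w=1$.
\begin{itemize}
\item[(i)] There is a constant $K$ such that every control satisfies the Kraft inequality
\[
\int_0^\infty e^{-{\rm Reg}(T,c)/p}\,dT\le K .
\]
\item[(ii)] Let $\rho\in C^1([0,\infty))$, with $\rho'\in L^2$ and $\rho'\to0$ at infinity. There is a control with $\sup_T({\rm Reg}(T,c)-\rho(T))<\infty$ if and only if $\int_0^\infty e^{-\rho/p}\,dT<\infty$.
\item[(iii)] $\inf_c\sup_{T\le n}{\rm Reg}(T,c)=p\log n+O(1)$ as $n\to\infty$.
\end{itemize}
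\end{theorem}
\begin{proof}
Identity \eqref{id} now reads
\[
J(T,c)=\lambda T+p\Psi(0)-p\Psi(T)+\int_0^T(AU+\cD)\,dt+W .
\]
Hence $J\ge\lambda T+AC(T)-p\log\bar U(T)-K$. Both $\mu\bar U(T)$ and $\int_0^T\bar U$ are at most $C(T)+K$. The first of these bounds gives $V(T)\ge\lambda T-K$. The second gives
\begin{equation}\label{bet}
\int_0^\infty e^{-(J(T,c)-\lambda T)/p}\,dT\le K\int_0^\infty\bar U(T)\exp\Big(-\frac Ap\int_0^T\bar U\Big)dT\le\frac{Kp}{A}.
\end{equation}

For upper bounds, fix a small $\eta$ and reach an $\eta$-flat time $t_1$ with level $u$, as in Lemma \ref{layer}. Costs are bounded for $T\le t_1$. By Lemma \ref{flat}(ii) and \eqref{W}, any continuation with $U(t_1)=u$ and $|U'/U|\le\eta$ is admissible and satisfies, for $T\ge t_1$,
\begin{equation}\label{steer}
J(T,c)\le\lambda T-p\log U(T)+K\Big(1+\int_{t_1}^T\big(U+(U'/U)^2\big)dt\Big).
\end{equation}

If $T$ is known, take $U=u\,(1+\frac\eta2\min\{t-t_1,T-t\})^{-2}$ on $[t_1,T]$. This gives $V(T)\le\lambda T+K$, and (i) follows from \eqref{bet}. Part (i) implies the necessity in (ii) and the lower bound in (iii).

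For the sufficiency in (ii), choose $t_2\ge t_1$ such that $|\rho'|\le p\eta$ beyond $t_2$. Apply \eqref{steer} to $U=u\exp(-(\rho(t\vee t_2)-\rho(t_2))/p)$. For the upper bound in (iii), apply it to $U=u\max\{(1+\frac\eta2(t-t_1))^{-2},1/n\}$.
\end{proof}

For example, a regret of $p\log T+\gamma p\log\log T+O(1)$ for large $T$ can be attained exactly when $\gamma>1$. Inequality \eqref{bet} also explains the hazard rule. Each control defines a law for the vaccine date, with hazard rate $A\bar U/p$. Up to a constant, its regret is at least $p$ times the logarithmic loss of that prediction.

\section{A worked example}
Let $Q(c)=\log(c_0/c)$ and $\sigma\equiv1$. Then
\[
\lambda=\log c_0,\qquad b=1,\qquad p=\mu,\qquad \chi=\frac{c_0\log c_0}{c_0-1}.
\]
By Corollary \ref{info}, one bit of information on the date is asymptotically worth as much as holding $R=1$ for a time $\mu\log2/\log c_0$. For $\mu=6$ days and $c_0=3$, this is about $3.8$ days.

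Suppose next that the vaccine arrives at a constant rate $h$ per day. In the nonlinear model, \eqref{S} reads $ANh>\chi$. Under this condition, Theorem \ref{main} gives the optimal plateau
\[
\bar U\sim\frac{\mu h}{A-1/(N(h+\delta))}.
\]
If $\delta=0$ and $ANh<\chi$, Theorem \ref{sharp} shows that optimal policies infect a positive expected fraction of the population.

Finally, in the LAR model, let development consist of a trial followed by an approval. Let their durations be independent and exponential, with mean one in slow time. A planner who sees only the approval faces a gamma law with entropy $1+\gamma_E$, where $\gamma_E$ is Euler's constant. This planner lets incidence rise in proportion to $r/(1+r)$. A planner who also sees the trial result keeps incidence at $o(1/n)$ until that result, and then raises it to $p/(nA)$. For this planner $\cE=p+p\log(A/p)$. So the news is worth $p\gamma_E+o(1)$.

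\section{Concluding remarks}
Under (H1)--(H3), for a long wait whose expected remainder stays below the threshold, the optimal level of incidence is set by the expected rate at which the price of suppression falls. Apart from the initial constant $B$, the infectivity profile enters only through the mean generation time. Low attack rates are then a consequence of optimality, as advocated in \cite{DIMM}. For permanent immunity, they cease to be optimal once the expected remaining wait can exceed $AN/\chi$.

The results have several limits. Convexity in the log contact rate excludes the quadratic cost $(c_0-c)^2$ when $c_-<c_0/2$. With waning immunity we have shown only that \eqref{S} is sufficient. Vaccination is optimized only inside $W$, and slow rollouts are prescribed. Finally, as in \cite{DIMM}, transmission is deterministic, so chance extinction and imported cases are left out.

\end{document}
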